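# Advance Notice in Online Routing: Inverse-Square Competitive Ratios and the Trade-off with Speed

Claude

*Autonomous unpublished manuscript*

We consider the online traveling salesman problem (TSP) in which the server must return to the origin and every request is disclosed a fixed time before its release date. Let $\alpha$ be the ratio of this time to the length of a shortest tour through the requests. The best known competitive ratio for general metric spaces is $1+1/(1+\alpha)$, and the accompanying lower bound is vacuous once $\alpha\ge1$.

We show that, for large $\alpha$, the worst-case cost of being online decays as the inverse square of the notice, up to logarithmic factors. A simple replanning algorithm, which solves its offline subproblems exactly, is $(1+\alpha^{-2}\log^{O(1)}\alpha)$-competitive in every metric space with shortest paths. On trees its ratio is $1+(1+o(1))/(4\alpha^2)$. This is best-possible over the class of trees, even for randomized algorithms.

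We also combine notice with speed. For an online server of speed $1+\epsilon$, the notice needed in the worst case to match a unit-speed offline server is $\epsilon^{-1/2}$, up to logarithmic factors, as $\epsilon\to0$.

*Subject classifications:* online optimization; transportation; analysis of algorithms.

## 1. Introduction

In the online TSP, a server must visit a set of locations, each on or after its release date, and return to the origin as early as possible. The requests become known only over time. An online algorithm is judged by its competitive ratio, the worst-case ratio of its cost to that of an optimal offline algorithm.

Customers often book ahead. Jaillet and Wagner (2006, 2008) model this by disclosing each request $a$ time units before its release date. They measure the notice by $\alpha=a/L$, where $L$ is the optimal tour length without release dates, and they obtain the ratio $1+1/(1+\alpha)$. For an online server of speed $\gamma$, their 2008 paper proves the lower bound $(1+1/\gamma)/(1+\alpha)$.

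These bounds suggest very different answers to the question of how early customers should book. According to the lower bound, one tour length of notice might be as good as complete information. According to the upper bound, a loss of one percent might require a hundred tour lengths. We ask how fast the loss really vanishes, and whether a slightly faster server can remove it altogether.

### 1.1. Literature Review

Ausiello et al. (2001) showed that the best deterministic ratio without notice is 2. Jaillet and Wagner (2006) introduced disclosure dates and proved the upper bound above. Jaillet and Wagner (2008) extended it to several servers. They also showed that speed alone gives the deterministic ratio $1+1/\gamma$, so no finite speed matches the offline server. Comparing speed with foresight goes back to Kalyanasundaram and Pruhs (2000).

Allulli et al. (2005, 2008) study advance notice under the name of lookahead, and find that its value depends strongly on the objective and the metric space. Srour and Zuidwijk (2008) disclose locations and release dates separately on the half-line. Bampis et al. (2022) assume that all locations are known from the start. Azar and Vardi (2015) compare the width of time windows with a tour length, under a different objective. We know of no earlier guarantee of the form $1+o(1/\alpha)$ for general metric spaces.

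Our proof borrows several ideas. Summing deviations from straightness over all scales is the method of Jones (1990). Its metric versions use the slack in the triangle inequality (Hahlomaa 2005, David and Schul 2021). Ordering objects at random and tracking the first one within each radius comes from Cohen (1997) and is central to Fakcharoenphol et al. (2004). We also use the packing argument for greedy Steiner trees (Imase and Waxman 1991) and shifted dyadic grids (see Okikiolu 1992). All the estimates we need are proved below.

### 1.2. Our Contributions

Our results concern sufficiently large $\alpha$, and we place no limit on computation. We first give an online algorithm whose ratio, in every metric space with shortest paths and at every speed $\gamma\ge1$, is at most
$$1+\left(\frac{C\log^c\alpha}{\alpha^2}-\frac{\gamma-1}{2}\right)^+,$$
where $C$ and $c$ are absolute constants. In particular, any speed advantage gives a ratio of at most 1 once the notice is long enough.

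Next, we show that on trees at unit speed the ratio is at most $1+1/(4\alpha^2)+O(\alpha^{-5/2})$. We then prove that on a star every randomized algorithm has ratio at least $\gamma^{-1}(1+1/(4\alpha^2)-O(\alpha^{-5/2}))$. The exponent 2 is therefore best-possible in general, and the constant $1/4$ is best-possible for trees.

The general bound rests on an offline result of independent interest. Any route, however long, can be shortened to length $L\delta^{-1}\log^{O(1)}(1/\delta)$ without delaying any of its points by more than $\delta L$. The bound does not depend on the number of points or on any notion of dimension.

**Outline.** In §2 we define the algorithm and reduce its analysis to shortening routes. In §3 we derive the upper and lower bounds. In §4 we prove the insertion theorem behind the general upper bound, and §5 concludes.

## 2. Online Routing with Advance Notice

### 2.1. The Model and the Algorithm

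Let $\mathcal M$ be a metric space with origin $o$ in which any two points are joined by a shortest path. Request $i$ has location $l_i$ and release date $r_i$, where $r_1\le\cdots\le r_n$. It is disclosed at time $(r_i-a)^+$. Let $L>0$ be the length of a shortest closed tour through $o$ and all locations. An instance *has notice $\alpha$* if $a\ge\alpha L$.

The online server has speed $\gamma\ge1$ and the offline server has unit speed. Both start at $o$ at time 0. We write $Z^A$ and $Z^*$ for the times at which algorithm $A$ and the offline optimum have served all requests and returned to $o$.

We call our algorithm Return-and-Replan (RR). It adapts the greedy algorithms of Jaillet and Wagner (2008, §4) to disclosure dates, and it does not need to know $L$.

**Algorithm 1 (RR).** At each disclosure date:

1. Return to the origin along a shortest path.
2. Compute an optimal schedule for the disclosed unserved requests, respecting their release dates. Follow it along shortest paths until the next disclosure date, if any.

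### 2.2. Route Compression

A *route* is a finite sequence of points. The *arrival time* of a point is the length of the route up to its first visit.

We say that $\mathcal M$ *admits compression $F$* if the following holds for $0<\delta\le1/4$. Whenever the points of a route lie on a closed route of length $L$, some route with the same starting point visits all of them, has length at most $F(\delta)L$, and delays no arrival by more than $\delta L$.

**Lemma 1.** *Suppose that $\mathcal M$ admits compression $F$, that $t_0\ge0$, and that $t_0+(F(\delta)+2)L\le a$. Then*
$$Z^{\rm RR}/Z^*\le1+\Delta/a,\qquad\text{where }\Delta=(\delta L-(\gamma-1)t_0)^+.$$

**Proof.** If $r_n\le a$, everything is disclosed at time 0 and $Z^{\rm RR}\le Z^*$. Otherwise $Z^*\ge r_n>a$. A point on a shortest path between two points $x,y$ of the instance is within $(d(o,x)+d(x,y)+d(y,o))/2\le L/2$ of the origin. Thus RR is at the origin, with complete information, by time $Z^*-a+L/2$.

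Reversing an optimal offline schedule gives a route from $o$ with arrival times $t_i\le Z^*-r_i$. Compress the part that begins at the first point with arrival time at least $t_0$, if there is one, and return to $o$. The new route has length at most $t_0+(F(\delta)+1)L\le a-L$.

Its arrival times satisfy $t_i'\le t_i$ if $t_i<t_0$, and $t_i'\le t_i+\delta L$ otherwise. In both cases $t_i'/\gamma\le t_i+\Delta$. Traverse this route backward at speed $\gamma$ so as to finish at time $Z^*+\Delta$. This schedule respects all release dates and starts after RR reaches the origin. Hence $Z^{\rm RR}\le Z^*+\Delta$. □

## 3. Competitive Ratios

The *excess* of a sequence or curve, written $\operatorname{exc}$, is its length minus the distance between its ends. Passing to a subsequence does not increase the excess. The excesses of nonoverlapping parts sum to at most the excess of the whole. The letters $C$ and $c$ denote absolute constants, which may change between statements.

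### 3.1. General Metric Spaces

**Theorem 1.** *There are absolute constants $C,c,\alpha_0$ such that, on instances with notice $\alpha\ge\alpha_0$,*
$$\frac{Z^{\rm RR}}{Z^*}\le1+\left(\frac{C\log^c\alpha}{\alpha^2}-\frac{\gamma-1}{2}\right)^+.$$

The main ingredient is the following insertion theorem, which is proved in §4.

**Theorem 2.** *Let $P_1P_2\cdots P_N$ be a route of distinct points, all lying on a closed route of length 1. Suppose that each block $P_j$, called a leg, has excess at most $\xi\le2$. Let $A_j$ be the least length of detours that must be added to the route $P_1\cdots P_{j-1}$ so that it also visits $P_j$, while keeping its two ends. Then*
$$\sum_{j=2}^N A_j\le\frac{N\xi}{4}+C\log^cN.$$

**Lemma 2.** *Every metric space admits compression $F(\delta)=C\delta^{-1}\log^c(1/\delta)$.*

**Proof.** Scale so that $L=1$, and shortcut repeated points. We process the route from its start, in phases. Say that the unprocessed part has *slack $\sigma$* if its points can be delayed by a further $\sigma$ without exceeding the permitted delay. Initially $\sigma=\delta$.

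Suppose that $\sigma<1$. Cut the unprocessed part greedily into maximal legs of excess at most $\xi=2\sigma$. Let $N=\lceil C'\sigma^{-1}\log^c(4/\sigma)\rceil$ for a large constant $C'$. If there are at most $N$ legs, the remaining length is $O(N)$ and we stop.

Otherwise, Theorem 2 gives $A_j\le\sigma$ for some $2\le j\le N$. Add these detours and delete $P_j$ from its old position. The points of $P_1,\ldots,P_j$ are delayed by at most $\sigma$, and we declare them processed. By maximality, $P_j$ together with the next point has excess above $2\sigma$. The deletion therefore saves more than $2\sigma$, and the slack becomes at least $2\sigma$.

Once the slack reaches 1, finish by following the closed route. Each phase contributes length $O(N)$, and summing over $\sigma=\delta,2\delta,\ldots$ gives the result. □

**Proof of Theorem 1.** Take $t_0=a/2$ and $\delta=C'\alpha^{-1}\log^c\alpha$. For suitable $C'$ and $\alpha_0$, Lemma 2 gives $F(\delta)+2\le\alpha/2$. Now apply Lemma 1. □

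**Corollary 1.** *For $\gamma=1+\epsilon$ with $0<\epsilon\le1/4$, notice $C\epsilon^{-1/2}\log^c(1/\epsilon)$ guarantees $Z^{\rm RR}\le Z^*$.*

**Remark 1.** Theorem 1 also holds when both algorithms have $m$ servers and $L$ remains the length of a single tour: in Lemma 1, compress each offline route separately. Jaillet and Wagner (2008) instead divide $a$ by the optimal $m$-server makespan without release dates, which is at least $L/m$. For fixed $m$, the inverse-square bound thus holds in their parameter too.

### 3.2. Trees

**Theorem 3.** *If $\mathcal M$ is a tree and $\gamma=1$, the ratio of RR on instances with notice $\alpha$ is at most $1+1/(4\alpha^2)+O(\alpha^{-5/2})$ as $\alpha\to\infty$.*

**Proof.** By Lemma 1 with $t_0=0$, it suffices to obtain compression $F(\delta)=1/(4\delta)+O(\delta^{-1/2})$. Let $L=1$. View the route as a continuous walk in a subtree of length at most $1/2$.

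The following phase raises the slack from $\sigma$ to $\xi$. Cut the unprocessed walk into pieces of excess exactly $\xi$, the last possibly smaller. Call a piece *cheap* if the part of the tree that it visits for the first time in this phase has length at most $\sigma/2$. Fewer than $1/\sigma$ pieces are not cheap.

Take the first cheap piece of excess $\xi$, and stop if there is none. Visit its new parts by round trips from the earlier walk of this phase, at cost at most $\sigma$. Then replace the piece by a shortest path, which saves $\xi$.

In the first phase take $\sigma=\delta$ and $\xi=\sqrt\delta$. A piece has length at most $\xi$ plus the length of the subtree explored by its end. This phase therefore contributes at most
$$\sum_{0\le i\le1/\delta}\left(\frac12-\frac{i\delta}{2}+\sqrt\delta\right)+O(1)=\frac1{4\delta}+O(\delta^{-1/2}).$$
In later phases take $\xi=2\sigma$. Each contributes $O(1/\sigma)$, for a total of $O(\delta^{-1/2})$. When the slack reaches 1, finish with a tour of the subtree. □

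### 3.3. Lower Bound

**Theorem 4.** *Let $\mathcal M$ be a star with infinitely many rays and center $o$. On instances with $a=\alpha L$, every randomized single-server algorithm of speed $\gamma\ge1$ has competitive ratio at least*
$$\frac1\gamma\left(1+\frac1{4\alpha^2}-O(\alpha^{-5/2})\right)$$
*as $\alpha\to\infty$, even against an oblivious adversary.*

**Proof.** Identify two rays with the real line, and let $p_j=(-1)^jj$ for $1\le j\le h$. On each of $k$ other rays place a *tip* at distance 2 from $o$. Then $L=4h+4k-2$. Put $T=h(h+1)+4k$.

Release a request at every tip at time 0, and one at $p_j$ at time $T-4-j^2$. At time $T-2$, release one more request at a uniformly random *special* tip. Visiting the other tips, then $p_h,\ldots,p_1$, and finally the special tip shows that $Z^*\le T$.

Take $k=\lceil\sqrt\alpha\rceil$, and let $h$ be least with $h(h+1)-2\ge\alpha L$. Then $h=4\alpha+O(\sqrt\alpha)$, and the special tip is not disclosed before time $4k$.

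Suppose that the online cost is $Z<(T+4)/\gamma$. Reverse the online trajectory and parametrize it by distance. It has length less than $T+4$. It reaches the special tip before 6, and it first reaches $p_j$ at some $\theta_j<j^2+8$.

We claim that $\theta_1<\cdots<\theta_h$. Otherwise, let $j$ be least with $\theta_{j+1}<\theta_j$. The trajectory visits $p_1,\ldots,p_{j-1},p_{j+1},p_j$ in this order, so it travels at least $j^2+4$ on the line before $\theta_j$. Visiting the special tip before $\theta_j$ would give $\theta_j\ge j^2+8$, and visiting it afterward would be too late. This proves the claim.

Thus the trajectory travels at least $h^2$ on the line before $\theta_h$, and the special tip is the only tip visited by then. It next reaches $o$ after a total distance of at least $h^2+h+4$. The remainder is a closed walk of length less than $4k$. It must visit the other $k-1$ tips, and so it cannot visit the special one.

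In forward time, this closed walk comes first and ends before time $4k$. The server has therefore singled out the special tip before its disclosure, which has probability at most $1/k$. Since $Z\ge T-2+2/\gamma\ge T/\gamma$ always,
$$\mathbb E[Z]\ge\frac{T+4(1-1/k)}{\gamma}.$$
Finally, $T=16\alpha^2(1+O(\alpha^{-1/2}))$. □

In particular, the exponent $1/2$ in Corollary 1 cannot be reduced.

## 4. Proof of the Insertion Theorem

Attaching every point to its nearest earlier point can cost a constant per leg, even on a line. We instead divert edges of earlier legs through the points of later ones.

To find these edges, we construct nearly straight reference curves, called rails, and group the points into dyadic cells along them. Most cells can be carried cheaply by an edge of an earlier leg that passed nearby. The others have small total size and are served by round trips.

### 4.1. Preliminaries

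Let $X$ be the set of points of the legs. The map $x\mapsto(d(x,v))_v$ embeds the points $v$ of the closed route isometrically in a finite-dimensional space with the maximum norm. We work in this space and draw routes as polygons. Auxiliary points can be shortcut at the end.

Each leg has length at most 3. Let $\mu$ be arc length on the closed route, so that $\mu(B(x,t))\ge\min\{t,1\}$ for $x\in X$.

Fix powers of two $H$ and $M$ with $2^{10}\le H\le N^{1/4}$ and $N^2\le M<2N^2$. Let $K=\lfloor N/H^4\rfloor$. We write $U\lesssim V$ if $U\le C(\log N)^cV$ for absolute constants, which in particular do not depend on $H$. We will prove
$$\sum_jA_j\lesssim\Phi:=\frac{N\xi}{H}+H^3.\tag{1}$$

The *span* of a subsequence of a leg is the part of the leg between its first and last points.

**Lemma 3.** *Consider a family of subsequences of a leg, each with at most five points. Give each a weight that is a power of two and is at most its excess. Suppose that every point of the leg lies in at most $b$ spans of any one weight, where $b\ge1$. Then the total weight is at most $11b\xi$.*

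**Proof.** Process the family by decreasing weight. Select a member if no point of a previously selected member lies strictly inside its span. Each selection lengthens the polygon through the selected points and the ends of the leg by at least its weight. The selected weights thus sum to at most $\xi$.

The span of a rejected member contains a point of a selected member of weight at least its own. A selected member of weight $w$ accounts in this way for at most $5b(w+w/2+\cdots)=10bw$. □

### 4.2. Rails

A unit-speed curve $R$ is *taut* if $|t-t'|\le2d(R(t),R(t'))$ for all $t,t'$.

Given a curve $\Gamma$, let its *straightening* $\Gamma^*$ be a curve with the same ends that minimizes its length plus its length outside $\Gamma$. A minimizer exists by compactness and lower semicontinuity. It is taut, because any subarc could be replaced by a segment. Comparison with $\Gamma$ gives
$$\operatorname{len}(\Gamma^*)+\operatorname{len}(\Gamma^*\setminus\Gamma)\le\operatorname{len}(\Gamma).\tag{2}$$
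For a leg $P$, it follows that $\operatorname{exc}(P^*)\le\xi$ and that $P$ spends length at most $2\xi$ outside $P^*$.

**Primary rails.** Order the $N$ straightened legs at random. Call one a *record* at a point $z$ if it is strictly closer to $z$ than all its predecessors. Let $\Lambda(z)\ge1$ be the number of records. Let $n_k(z)$ be the number of straightened legs strictly closer to $z$ than each of the first $k-1$.

Standard facts about random permutations give $\mathbb E\Lambda(z)=O(\log N)$, $\mathbb E2^{\Lambda(z)}\le N+1$, and $\mathbb En_k(z)\le N/k$. By Markov's inequality, we can fix an order such that
$$\int\Lambda\,d\mu\lesssim1,\qquad\sum_P\int_P2^\Lambda\lesssim N^2,\qquad\int n_k\,d\mu\lesssim\frac Nk\quad\text{for all }k.\tag{3}$$
For the last bound, apply Markov's inequality to the sum of $k\int n_k\,d\mu$ over powers of two, and use monotonicity in $k$. The first $K$ straightened legs are the *primary rails*. They have ranks $1,\ldots,K$.

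**Secondary rails.** Order $X$ so that each point is farthest from the set of its predecessors. Start with a closed polygon through $X$ of length at most 1. Delete points in reverse order until two remain, each time replacing the two adjacent arcs by the straightening of their concatenation. By (2), the union $S$ of all arcs ever present has length at most 2.

Let $\sigma_0$ be the power of two in $[\operatorname{diam}X,2\operatorname{diam}X)$, and let $\sigma\le\sigma_0$. Consider the shortest initial part of the order that is at distance less than $\sigma/4$ from every point of $X$. It has at least two points, and they are at least $\sigma/4$ apart. Hence every ball $B(x,\sigma/2)$ with $x\in X$ contains a taut arc of $S$ of length $\sigma/4$.

For $\sigma=\sigma_0,\sigma_0/2,\ldots$, do the following. While some $x\in X$ is farther than $\sigma$ from all secondary rails, add such an arc as a *secondary rail of type $\sigma$*. For small $\sigma$ the arc starts at $x$, so finitely many rails are added.

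A rail of type $\sigma$ is farther than $\sigma/2$ from all earlier secondary rails. The secondary rails are therefore disjoint, and their total length is at most 2. All of them have rank $K+1$.

List the primary rails first, followed by the secondary rails in order of creation. Let $\operatorname{top}(z,t)$ be the first rail within distance $t$ of $z$. Every rail is taut and has length at most $2\operatorname{diam}X\le1$.

**Lemma 4.** *For $k\le K+1$, let $V_k(P)$ be the union of those subpaths $W$ of a leg $P$, between points of $X$, that have an end farther than $3\operatorname{len}(W)$ from all rails of rank below $k$. Then*
$$\sum_P\operatorname{len}V_k(P)\le\sum_P\int_{V_k(P)}\Lambda\lesssim N\xi+N/k.$$

**Proof.** The subpaths that miss $P^*$ cover length at most $2\xi$. Enclose each other subpath in the ball of radius $\operatorname{len}(W)$ about the specified end. Greedily choose disjoint balls, of radii $t_i$, whose triples cover all these balls.

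For each tripled ball, take the part of $P$ from its first entry to its last exit. These parts have a subcover of overlap at most two, so their union has length at most $6\sum t_i+2\xi$.

Every point of a chosen ball is strictly closer to $P^*$ than to the first $k-1$ rails, and the ball has measure at least $t_i/3$. Summing over $P$ and using (3) bounds the lengths. The integrals are then bounded by (3) and $\Lambda\le3\log_2N+2^\Lambda/N^2$. □

Let $s\le\sigma_0$ be a power of two. Call $x\in X$ *$s$-critical* if $\operatorname{top}(x,s)\ne\operatorname{top}(x,M^3s)$, or if $\operatorname{top}(x,s)$ has an end within $M^3s$ of $x$.

**Lemma 5.** *Consider a family of pairs $(x,s)$ in which $x$ is $s$-critical. Suppose that, for each member $(x,s)$, at most $b$ members $(x',s)$ have $d(x,x')\le4s$. Then $\sum s\lesssim b$.*

**Proof.** By greedy coloring we may assume $b=1$. There are then at most $1/s$ members for each $s$. Write $R=\operatorname{top}(x,s)$ and $R'=\operatorname{top}(x,M^3s)$. If $R$ is secondary, its type $\sigma$ is at least $s$, and at most $2\sigma/s$ members at scale $s$ lie within $s$ of it.

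Suppose first that $R'\ne R$ and $R'$ is primary. Every $z\in B(x,s/2)$ then has a record at a distance in $(s/2,2M^3s]$. These balls are disjoint for fixed $s$, and a record accounts for $O(\log N)$ scales. The contribution is $\lesssim\int\Lambda\,d\mu\lesssim1$.

Suppose next that $R'\ne R$ and both are secondary. Their separation gives $\sigma/(4M^3)<s\le\sigma$. Each $R$ thus contributes $O(\sigma\log N)$, and the types sum to at most 8.

Finally, by tautness, each end of a rail accounts for $O(M^3)$ members at each scale. Ends of primary rails contribute $O(\sum_{s\le1}\min\{1,NM^3s\})\lesssim1$. The ends of a secondary rail contribute $O(\sum_{s\le\sigma}\min\{\sigma,M^3s\})\lesssim\sigma$. □

### 4.3. Cells

When a rail $R$ is understood, $D(x)$ is the distance from $x$ to $R$, and $\bar x=R(\pi(x))$ is a fixed nearest point.

A *cell* is a dyadic interval $I=[u,v)$ in the parameter range of a rail. Its *size* is $s=v-u$, and its *chord* is the segment $R(u)R(v)$. It is *stable* if $R=\operatorname{top}(R(u),Ms)$ and no end of $R$ is within $Ms$ of $R(u)$.

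Children of stable cells are stable. A stable cell has $Ms<2\sigma_0$, so the scales at which we apply Lemma 5 are all admissible. Stability and tautness also give the following packing property.

> **(P)** For $1\le b\le M/2$, the stable cells of size $s$ with $R(u)$ within $bs$ of a given point lie on a single rail, and there are $O(b)$ of them.

A point $x\in X$ *occupies* $I$ if $\pi(x)\in I$ and $D(x)\le s$. It then occupies the parent of $I$ as well. The *owner* of an occupied cell is the first leg, in route order, that contains an occupant.

For $p\in P_j$ with $j\ge2$, let $\nu(p)$ be its distance to the nearest earlier point of the route. Let $s_p$ be the power of two in $(\nu(p)/20,\nu(p)/10]$.

Suppose that $p$ is not $s_p$-critical. Then $p$ occupies a stable cell of size $s_p$ on the rail $\operatorname{top}(p,s_p)$. Any two occupants are within $3s_p$ of each other, so the owner is $P_j$. Pass to the parent for as long as it is stable and has the same owner, and *assign* $p$ to the resulting cell. Cells with an assigned point are called *active*.

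Active cells with the same owner and rail are disjoint. Hence
$$\sum_{I\text{ active}}s/M\le N(N+2)/M=O(1).\tag{4}$$
By (P), the balls of radius $s$ about one occupant of each active cell of size $s$ have bounded overlap. There are thus $O(1/s)$ such cells, which yields:

> **(Q)** A family of active cells with $O(N^2)$ members of each size has total size $\lesssim1$.

We will either *discard* an active cell or give it a *carrier*, which is an edge of a leg that precedes its owner. For each owner and carrier, one detour will traverse the chords of all the corresponding cells.

**Lemma 6.** *With these choices, $\sum_jA_j\lesssim\Phi+(\text{total size of discarded cells})+(\text{total cost of carrier detours})$.*

**Proof.** To insert $P_j$, first make its carrier detours. Then treat its points in route order.

If $p$ is $s_p$-critical, attach it by a round trip to its nearest earlier point. Points with equal $s_p$ are at least $10s_p$ apart, so Lemma 5 bounds the total cost by $\lesssim1$.

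If $p$ is the first point assigned to a discarded cell, traverse the chord by a round trip from the nearest earlier point of $p$. This costs $O(s)$, since $\nu(p)\le20s$.

It remains to get from the chords to the assigned points. Let $t_p$ be the left end of the smallest cell on its rail that $p$ occupies, or $\pi(p)$ if $D(p)=0$. Refine each chord into the polygon through the points $R(t_p)$ of its assigned points, in order. Then attach $p$ to $R(t_p)$ at cost at most $6D(p)$.

If $D(p)>0$, then $p$ is $h$-critical for the power of two $h\in[D(p)/2,D(p))$. Since $\nu(p)\ge10h$, Lemma 5 gives $\sum D(p)\lesssim1$.

To bound the refinements, let $I'\subsetneq I$ be active. No $t_p$ with $p$ assigned to $I$ is interior to $I'$. Otherwise $p$ would occupy $I'$, and $I'$ would have the same owner as its stable parent. Thus $I'$ lies between consecutive vertices of the polygon of $I$. By induction, the refinements on $R$ cost at most $\operatorname{exc}(R)$ in total. Finally, $\sum_R\operatorname{exc}(R)\le K\xi+2\lesssim\Phi$. □

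### 4.4. Carriers

We now discard several families of cells, each of total size $\lesssim\Phi$. Sums range over the active cells that remain at that stage.

Let $\beta(I)$ be the maximum of $D(x)$ over the points $x\in X$ within $2Hs$ of $R(u)$.

**Lemma 7.** *We have $\sum\beta(I)\lesssim H$. The cells with an unstable parent have total size $\lesssim1$.*

**Proof.** By (4), we may assume $\beta(I)>s/M$. A maximizing point is $h$-critical for the power of two $h\in[\beta(I)/2,\beta(I))$. For each of the $O(\log N)$ values of $s/h$, property (P) lets us apply Lemma 5 with $b=O(H)$.

If the parent of $I$ is unstable, any occupant of $I$ is $s$-critical. Apply Lemma 5 with $b=O(1)$. □

Discard the cells with an unstable parent or with $\beta(I)>s/10$. The parent of a remaining cell $I$ is owned by an earlier leg $P$, which we call the *provider* of $I$. Choose $x_0\in P$ occupying the parent. We have $D(x_0)\le s/10$, and no point of $P$ occupies $I$. Therefore $\pi(x_0)$ lies in the sibling of $I$.

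We describe the case in which the sibling is on the left. The other *orientation* is its mirror image.

The *zone* of $I$ consists of the points with $D\le s$ and $\pi\in[u-Hs,u)$. The *run* of $I$ is the maximal block of consecutive points of $P$ that contains $x_0$ and lies in the zone. Let $x^-$ and $x^+$ be its first and last points. Let $y^-$ and $y^+$ be the adjacent points of $P$ outside the run, when they exist. We call $x^-y^-$ and $x^+y^+$ the *exit edges*.

Call $I$ *short* if an exit edge $xy$ has $D(y)\le s$ and $\pi(y)\in[u,u+Hs)$. We take that edge as its carrier. Then $\pi(y)\ge v$, both ends have $D\le\beta(I)$, and $s/4\le d(x,y)\le3Hs$.

Otherwise call $I$ *long*. Each $y^\pm$ then either has $D\le s$ and $|\pi-u|\ge Hs$, or lies outside $B(R(u),2Hs)$. In both cases,
$$d(y^\pm,x_0)\ge Hs/3.\tag{5}$$
Long cells also have the following property.

> **(R)** A point of $X$ lies in at most two runs of long cells of any one size.

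Indeed, suppose that two such runs with the same orientation meet. By (P), their cells $I<I'$ lie on one rail, and $u'<u+Hs$. The run of $I'$ contains a point with $\pi\ge u$, so it contains $y^-$ or $y^+$ of $I$. That point is in the zone of $I'$ but not in the zone of $I$. Hence it has $\pi\in[u,u')$, which makes $I$ short, a contradiction.

We discard the following long cells.

1. *Cells with a missing exit edge.* By (R), there are $O(N)$ of each size, so (Q) applies.

2. *Cells whose exit edges are both shorter than $Hs/20$.* Both $y^\pm$ have $D\le s/10$ and, by tautness, $\pi\in[u-Hs-Hs/10-s,\,u-Hs)$. Thus $d(y^-,y^+)\le Hs/6$, and (5) gives $\operatorname{exc}(y^-,x_0,y^+)\ge Hs/2$. Lemma 3 and (R) bound the total size by $O(N\xi/H)$.

3. *All other long cells on secondary rails.* Each has an exit edge $e$ of length $|e|\ge Hs/20$. By (R), an edge serves $O(1)$ cells of each size. Those with $|e|>Ms/10$ have total size $O(N/M)$. For the others, stability gives $e\subseteq V_{K+1}(P)$. Lemma 4 bounds their total size by $\lesssim(N\xi+H^4)/H=\Phi$.

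For each leg $P$ and primary rail $R$, *mark* the points $x^\pm$ of the remaining long cells on $R$ with provider $P$. The marks stay fixed from now on. For such a cell, let $z^-$ be the last mark before $x^-$, and let $z^+$ be the first mark after $x^+$. The subpaths of $P$ from $z^-$ to $x^-$ and from $x^+$ to $z^+$ are its *hops*. By (R), each hop belongs to $O(1)$ cells of any one size.

Define the *reach* $\lambda(I)$ to be $Hs$ for a short cell, and $Hs$ plus the lengths of the two hops for a long cell. We discard two more families.

4. *Long cells with a missing hop.* There are $O(N^2)$ of each size, so (Q) applies.

5. *Long cells with $\lambda>Ms/1000$.* One hop has length at least $Ms/4000$. All hops together have length $O(N^2)$, so the total size is $O(1)$.

We next control the bending of the rail within the reach of a cell. Let $\ell$ be the power of two in $(300\lambda,600\lambda]$. Since $\ell<Ms<1$, the sets $\ell\mathbb Z$ and $\ell\mathbb Z+1/3$ are $\ell/3$ apart. Hence $[u-50\lambda,u+50\lambda]$ lies in an interval $J(I)$ of length $\ell$ that is dyadic or is a dyadic interval shifted by $1/3$. By stability, $J(I)$ is within the parameter range of $R$.

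Let $\eta(I)$ be the excess of the polygon on $R$ that divides $J(I)$ into $M^2$ equal parts. Each part has length at most $s/M$. Rounding therefore shows that every monotone sequence $t_1,\ldots,t_k$ within $50\lambda$ of $u$ satisfies
$$\operatorname{exc}(R(t_1),\ldots,R(t_k))\le\eta(I)+2ks/M.\tag{6}$$

Put $\varepsilon(I)=\beta(I)+\eta(I)+s/M$, and add $D(z^-)+D(z^+)$ if $I$ is long.

**Lemma 8.** $\sum\min\{s,\varepsilon(I)\}\lesssim\Phi$.

**Proof.** Lemma 7 and (4) handle $\beta$ and $s/M$.

A mark $z$ has $D(z)\le\beta(I')$ for the cell $I'$ that created it. It serves as $z^\pm$ for $O(1)$ cells of each size. Sizes $s<MD(z)$ contribute $O(D(z)\log N)$ to $\sum\min\{s,D(z)\}$, and larger sizes are covered by (4). It remains to treat $\eta$.

The excess of the polygon on an interval $J$ is a sum of midpoint excesses over $2\log_2M$ generations of subintervals. In each of the two grids, all midpoint excesses sum to at most $\operatorname{exc}(R)$. Thus the sum of $\eta$ over distinct intervals $J$ on $R$ is $\lesssim\operatorname{exc}(R)$.

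Let $\kappa_R=N/(H\operatorname{rank}R)$. Call $J$ *crowded* if $J=J(I)$ for more than $\kappa_R$ cells. The uncrowded intervals contribute
$$\lesssim\sum_R\kappa_R\operatorname{exc}(R)\le\sum_{k\le K}\frac{N\xi}{Hk}+\frac{2N}{H(K+1)}\lesssim\Phi.$$
The cells with $J(I)=J$ are distinct dyadic subintervals of $J$, of $O(\log N)$ sizes. If $J$ is crowded, their total size is therefore
$$\lesssim|J|\le\frac{600}{\kappa_R}\sum_{J(I)=J}\lambda(I).$$

We claim that the cells on rails of rank at least $k$ satisfy
$$\sum\lambda(I)\lesssim H^2(N\xi+N/k).\tag{7}$$
The carrier $e$ of a short cell lies in $V_k(P)$. By (P), it carries $O(H)$ cells of each size $s\le4|e|$, and their reaches sum to $O(H^2|e|)$.

For a long cell, the longer hop has length at least $Hs/20$, and so it is comparable to $\lambda$. It lies in $V_k(P)$, and it is the longer hop of $O(\log N)$ cells. By stability, $R$ is a record at each of its points. Hops for the same $P$ and $R$ do not overlap. The reaches of the long cells thus sum to $\lesssim\sum_P\int_{V_k(P)}\Lambda$, and Lemma 4 proves (7).

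Grouping the ranks by powers of two $k\le K+1$, the crowded intervals contribute
$$\lesssim\sum_k\frac{Hk}{N}\,H^2(N\xi+N/k)\lesssim H^3K\xi+H^3\le\Phi.\qquad\square$$

Discard the cells with $\varepsilon(I)>s$. Also discard the long cells with
$$\operatorname{exc}(z^-,y^-,x_0,y^+,z^+)\ge Hs/16.$$
By (P) and (R), a point lies in $O(1)$ of these spans for each $s$. Lemma 3 bounds their total size by $O(N\xi/H)$.

**Lemma 9.** *For a remaining long cell, let $w^-\in\{y^-,z^-\}$ and $w^+\in\{y^+,z^+\}$ both have $D\le s$. Then $\pi(w^-)$ and $\pi(w^+)$ are on opposite sides of $I$.*

**Proof.** By (5) and the last discard, both points are at least $Hs/4$ from $x_0$. Suppose that they project to the same side, with $w^+$ nearer, say. Then (6) gives
$$d(w^-,w^+)+d(w^+,x_0)\le d(w^-,x_0)+8s.$$
Adding $d(w^-,x_0)+d(x_0,w^+)\le d(w^-,w^+)+Hs/16$ yields $2d(w^+,x_0)\le Hs/16+8s$, a contradiction. □

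Since $D(z^\pm)\le s$, exactly one of $z^\pm$ projects to the right of $I$. Call it $z$, and take the corresponding exit edge $xy$ as the carrier. We call $x$ its *near end* and $y$ its *far end*. For short and long cells alike, we now have
$$D(x)\le\beta(I),\qquad\pi(x)\in[u-Hs,u),\qquad s/4\le d(x,y)\le3\lambda,\tag{8}$$
and either $D(y)>s$ or $\pi(y)\ge v$.

### 4.5. The Cost of the Detours

Let $g(I)=\operatorname{exc}(\bar x,R(v),y)$. This is essentially the cost of diverting the carrier through $I$. It can be large when $y$ is far from the rail. The next proof shows that few expensive carriers can have their far ends close together.

**Lemma 10.** $\sum\min\{s,g(I)\}\lesssim\Phi$.

**Proof.** Ignore cells with $g=0$. Let $\tau$ be the power of two with $\tau\le\min\{s,g(I)\}<2\tau$. By Lemma 8, we may assume $\tau>100\varepsilon(I)$. In particular, $s/\tau$ takes $O(\log N)$ values.

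If $D(y)\le s$, then (6) gives $g(I)\le2D(y)+6\varepsilon(I)$. It follows that $I$ is long and that $D(y)>\tau/4$. By stability, $y$ is $(\tau/64)$-critical.

Consider first the cells with $\operatorname{exc}(x,y,z)\ge H\tau$. By (P) and (R), a point lies in $O(\log N)$ of these spans for each $\tau$. Lemma 3 gives $\sum\tau\lesssim N\xi/H$. We may therefore assume $\operatorname{exc}(x,y,z)<H\tau$.

Fix $s$, $\tau$, and a point $w$. We claim that $O(H^2)$ of these cells have $d(y,w)\le\tau/16$. Given the claim, Lemma 5 applied for each value of $s/\tau$ gives $\sum\tau\lesssim H^2$, as required.

By (P), the cells in question lie on one rail. Restrict to one orientation and keep every $(H+2)$nd cell. This gives cells $I_1<\cdots<I_k$ with disjoint intervals $[\pi(x_i),v_i]$, and it suffices to show $k=O(H)$. Since $g(I_i)\ge\tau$, for $i<k$ we have
$$d(\bar x_i,w)\le d(\bar x_i,R(v_i))+d(R(v_i),\bar x_{i+1})+d(\bar x_{i+1},w)-\tfrac78\tau.$$
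Since $\operatorname{exc}(x_k,y_k,z_k)<H\tau$,
$$d(\bar x_k,w)+d(w,\bar z_k)\le d(\bar x_k,\bar z_k)+(H+1)\tau.$$
Add these inequalities and use $d(\bar x_1,\bar z_k)\le d(\bar x_1,w)+d(w,\bar z_k)$. We obtain
$$\operatorname{exc}(\bar x_1,R(v_1),\bar x_2,\ldots,R(v_{k-1}),\bar x_k,\bar z_k)\ge\tfrac78(k-1)\tau-(H+1)\tau.$$

These $2k$ points are in order along $R$. Take the cell of largest reach $\lambda$ among the $I_i$. All the points are within $6\lambda$ of its point $R(u)$, so their parameters are within $12\lambda$ of $u$. By (6), the excess is at most $4k\varepsilon\le k\tau/25$. Hence $k=O(H)$. □

**Proof of Theorem 2.** Discard the cells with $g(I)>s$. The remaining cells satisfy $\sum(\varepsilon(I)+g(I))\lesssim\Phi$.

Consider the group of cells with a given owner and a given carrier $e$. By (8) and stability, each lies on the rail $\operatorname{top}(w,3|e|)$, where $w$ is either end of $e$. The cells therefore share a rail and are disjoint. By (8) and (P), there are $O(H\log N)$ of them.

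Suppose first that all are long and have the same near end $x$. They then have the same mark $z$, and hence the same orientation. Let $I$ be the one farthest from $\pi(x)$. Replace $e$ by the path that goes from $x$ to $\bar x$, through the chords in order, and on to $y$. By (6), the added length is at most
$$2\beta(I)+g(I)+\eta(I)+O(H\log N)\,s/M.$$

Otherwise, both ends of $e$ have $D\le b$, where $b$ is the largest value of $\beta$ in the group. Discard the cells whose far end has $D>s$. They are long and have $s<b$, so by (R) their total size is $O(b)$. Any other cells lie between $\pi(x)$ and $\pi(y)$. Replace $e$ by the path through $x$, $\bar x$, their chords in order, $\bar y$, and $y$. For any one of these cells $I$, the added length is at most
$$4b+\eta(I)+O(H\log N)\,s/M.$$

Each cell belongs to one group. By (4), the detours and the last discards therefore total $\lesssim\Phi$. Lemma 6 now proves (1), say in the form
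$$\sum_jA_j\le C_1(\log N)^{c_1}\left(N\xi/H+H^3\right).$$
Take $H$ to be the least power of two above $\max\{2^{10},4C_1(\log N)^{c_1}\}$. This is admissible once $N$ exceeds an absolute constant, and it gives the theorem. For smaller $N$, use $A_j\le1$, since the whole closed route is a possible detour. □

## 5. Conclusion

We have shown that the worst-case loss from being online decays as the inverse square of the advance notice. This holds up to logarithmic factors in general metric spaces, and with the sharp constant $1/4$ on trees. Notice alone and speed alone each leave a loss, but together they match the offline server. For a speed advantage $\epsilon$, the notice required is $\epsilon^{-1/2}$, up to logarithmic factors.

Three questions remain open. We have not optimized the logarithmic factor, and we have not shown that any is needed. Our algorithm solves its subproblems exactly, and it would be useful to know what can be achieved in polynomial time. Finally, when notice is measured against the makespan of a fleet, the correct dependence on the number of servers is unknown.
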